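# A Short Proof of the Barron–Birgé–Massart Risk Bound for Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary and self-contained proof of the Main Theorem of Barron, Birgé and Massart on penalized minimum contrast estimators. It covers all their sets of assumptions and all their conclusions, with the same or better constants. Under the metric assumptions, one sequence of nets performs both the peeling and the chaining, and a single union bound suffices. Under the linear assumptions, Talagrand's inequality is replaced by the expansion of a squared norm up to a stopping time. The only probabilistic tool is Markov's inequality applied to exponential moments of real variables.

*AMS subject classifications.* Primary 62G05; secondary 60E15.

*Key words and phrases.* Model selection, Penalization, Sieves, Chaining, Martingales.

## 1 Introduction

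Suppose that an unknown function $s$ is estimated by minimizing a penalized empirical contrast over a countable list of models $S_m$. One would like the risk of the resulting estimator $\hat s$ to be comparable to the accuracy index
$$\inf_m\{d^2(s,S_m)+\mathrm{pen}(m)\}.$$
Barron, Birgé and Massart (1995), hereafter BBM, showed that this holds for penalties roughly proportional to the dimension of the model divided by the sample size. Their results on maximum likelihood, regression, projection estimators and support estimation all come from one abstract statement, their Theorem 7. Our purpose is to give it a short proof.

The difficulty is to control a weighted empirical process uniformly over a model. The original proof rests on two theorems of Birgé and Massart (1998). For the metric assumptions, the process is first bounded on a ball, by chaining in the $\mathbb L^2/\mathbb L^\infty$ case. These bounds are then combined over balls of increasing radii, which is the peeling device of Alexander (1985). Finally an intermediate point connects two different models. For the linear assumptions, the proof uses an inequality of Talagrand (1994).

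Later work has streamlined these steps in two ways. One way deduces the bound on a ball from the concentration inequality of Talagrand (1996) and its refinements [see Massart (2000, 2007)]. This needs bounded variables, and the work moves into the concentration theorem and a separate bound for the expected supremum. The other way obtains tail bounds directly by chaining [see Baraud (2010), van de Geer and Lederer (2013) and Dirksen (2015)]. Peeling still has to follow. Moreover, as Baraud observes, chaining produces an extra term for linear spaces, which here is too large once the dimension exceeds $\sqrt n$.

Our proof rests on two observations.

- The nets needed for peeling can be chosen finer and finer as the balls grow. They can therefore serve for the chaining as well, and no maximal inequality on a fixed ball is needed. They are compared directly with the reference model, so the intermediate point also disappears.
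- In the linear case the supremum is the norm of a sum of independent vectors. At the threshold required by the theorem, the diagonal terms of its square can be bounded deterministically. What remains is a real martingale.

Both have close relatives. Chaining goes back to Kolmogorov and Dudley. Prescribing doubly exponential cardinalities for the nets is the convention of Talagrand (2005), and starting a chain at the level which matches the desired probability appears in Dirksen (2015). Hu and Simchi-Levi (2026) obtain pointwise bounds for general mixed-tail processes without dyadic peeling, using chains generated by measures. Martingale methods for Hilbert norms are classical [Kallenberg and Sztencel (1991), Pinelis (1994)]. Expanding a square and truncating the cross terms is familiar in stochastic optimization [for instance Gorbunov, Danilova and Gasnikov (2020)], and Janz (2026) derives refined Bernstein inequalities for Hilbert norms from a log-determinant supermartingale. We claim no novelty for our Lemma 1 as an inequality. The passage from deviation bounds to risk bounds in Section 3.3 is that of BBM.

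Section 2 states the assumptions and the theorem, and Section 3 proves it. The Appendix contains the usual proof of Bernstein's inequality, and an example showing that one exponent in the original statement is a misprint.

## 2 The framework and the main result

The variables $X_1,\dots,X_n,W_1,\dots,W_n$ are independent, and the observation $Z_i$ is a function of $(X_i,W_i)$ and of $s\in\mathbb L^2(\mu)$. The norm and distance of $\mathbb L^2(\mu)$ are $\|\cdot\|$ and $d$. Functions of $z$ are regarded as functions of $(x,w)$, and we write
$$\bar Pf=\frac1n\sum_{i=1}^n\mathbb E f(X_i,W_i),\qquad \nu_n(f)=\frac1n\sum_{i=1}^n f(X_i,W_i)-\bar Pf .$$
Uniform norms are pointwise suprema, and probabilities are outer probabilities where necessary.

To each $m$ in a countable set $\mathcal M_n$ are attached a sieve $S_m\subset\mathcal S_n\subset\mathbb L^2(\mu)$, a point $s_m\in S_m$, a dimension $D_m\ge1$, a weight $L_m\ge 1$ and a modified contrast $\tilde\gamma_m(z,u)$, $u\in S_m$. Given a contrast $\gamma$, let $\gamma_n(t)=n^{-1}\sum_i\gamma(Z_i,t)$. The pair $(\hat m,\hat s)$ minimizes $\gamma_n(t)+\mathrm{pen}(m)$ over $m\in\mathcal M_n$ and $t\in S_m$.

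### 2.1 The assumptions

These are the assumptions of BBM, under the same names.

**C (Closing argument)** *There are $k>0$, $k_1\ge0$ and random variables $U_m\ge0$ such that, whenever $t\in S_{m'}$ and $\gamma_n(t)+\mathrm{pen}(m')\le\gamma_n(s_m)+\mathrm{pen}(m)$,*
$$\nu_n[\tilde\gamma_m(\cdot,s_m)-\tilde\gamma_{m'}(\cdot,t)]\ge 2k\left(d^2(s,t)-U_m^2-k_1\frac{D_{m'}}n\right)-\mathrm{pen}(m)+\mathrm{pen}(m').$$

**C′** *For every $m$, $\tilde\gamma_m(z,t)=\gamma(z,t)+\psi_1(t)+\psi_2(z)$, and for some $k',k''>0$ and all $t\in\mathcal S_n$,*
$$k'd^2(s,t)\le\bar P[\gamma(\cdot,t)-\gamma(\cdot,s)]\le k''d^2(s,t).$$

**S** *The sum $\Sigma=\sum_m e^{-L_mD_m}$ is finite.*

**Lip (Lipschitz)** *For $u\in S_m$ and $v\in S_{m'}$,*
$$|\tilde\gamma_m(z,u)-\tilde\gamma_{m'}(z,v)|\le M(w)\Delta_{m,m'}(x,u,v),$$
*with $M$ and $\Delta=\Delta_{m,m'}(\cdot,u,v)$ nonnegative and measurable. For some constants $A,B>0$ and $E\ge0$, one of the following holds for all $i$ and all integers $p\ge2$:*

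- *(i) $M(W_i)\le A$ and $\bar P\Delta^p\le\frac{p!}2B^{p-2}\left[d^2(u,v)+E\,\frac{D_m\vee D_{m'}}n\mathbf 1_{m\ne m'}\right]$;*
- *(ii) $\mathbb EM^p(W_i)\le\frac{p!}2A^p$, $\ \bar P\Delta^2\le d^2(u,v)$, $\ \Delta\le B$ and $E=0$.*

**M (Metric)** *Assumption **Lip** holds and there are constants $B'_m\ge1$ with the following property. For any $\delta>0$, any ball $\mathcal B$ of $S_m$ of radius $\sigma\ge5\delta\vee\sqrt{D_m/n}$ admits a map $\pi$ into a set $T\subset\mathcal B$ with $|T|\le(B'_m\sigma/\delta)^{D_m}$. These maps are of one of two kinds:*

- $\mathbf M_{2,\infty}$: *for $u\in\mathcal B$, $d(u,\pi u)\le\delta$ and $\Delta_{m,m}(\cdot,u,\pi u)\le r'_m\delta$, where $r'_m$ depends only on $m$;*
- $\mathbf M_{1,[\,]}$: ***Lip** (ii) holds and, for $u\in\mathcal B$, $\Delta_{m,m}(\cdot,u,\pi u)\le V_{\pi u}$, where the functions $V_t(x)$, $t\in T$, satisfy $\bar PV_t\le\delta^2$.*

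**L (Linear)** *The $Z_i$ are identically distributed and $\tilde\gamma_m(z,u)=-\Gamma u(z)$ with $\Gamma>0$. The space $\mathcal S_n$ is linear with algebraic basis $(\varphi_\ell)$. Each $S_m$ lies in the span $\bar S_m$ of $\{\varphi_\ell:\ell\in\Lambda_m\}$, and $D_m=|\Lambda_m|$.*

Under **L**, let $\Phi_2(s)$ and $\Phi_\infty(s)$ be the smallest constants for which $\mathbb E|u(Z_1)|\le\Phi_2(s)\|u\|$ and $\mathbb Eu^2(Z_1)\le\Phi_\infty(s)\|u\|^2$ on $\mathcal S_n$.

**LBB (Bounded basis)** *In addition to **L**, $\Phi_\infty(s)<\Phi'$, $\sup_\ell\|\varphi_\ell\|_\infty\le\Phi''$ and $\sum\beta_\ell^2\le A^2\|\sum\beta_\ell\varphi_\ell\|^2$ for all $(\beta_\ell)$. We set $\Phi=A\Phi''$.*

**LN (Nested)** *In addition to **L**, the sets $\Lambda_m$ are totally ordered by inclusion, $\Lambda_m\subset\Lambda_{m'}$ implies $S_m\subset S_{m'}$, $\Phi_2(s)<\infty$, and $\|u\|_\infty\le\Phi\sqrt{D_m}\|u\|$ on each $\bar S_m$.*

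### 2.2 The Main Theorem

Fix $k>0$ and put $\tau=k/8$. Under **M**, choose any
$$\lambda\ge\left(\frac{3A}\tau\right)^2\vee\frac{3AB}\tau\qquad\text{and set}\qquad\sigma_m^2=(\lambda\mathcal L_m\vee1\vee E)\frac{D_m}n. \tag{2.1}$$
Here
$$\mathcal L_m=\tfrac52\log\left[12B'_m\left(1+r'_m\sqrt{D_m/n}\right)\right]\quad\text{under }\mathbf M_{2,\infty},$$
$$\mathcal L_m=2\log(B'_m\vartheta),\qquad\vartheta=\sqrt B\vee4\sqrt{A/(3\tau)}\vee5\quad\text{under }\mathbf M_{1,[\,]}.$$
In the linear cases put $\tau'=\tau/\Gamma$, $\kappa=1/6$ and $\sigma_m=(\Phi/\tau')\sqrt{D_m/n}$. Take $\lambda=1/\tau'^2$ under **LBB** and $\lambda=2/\tau'^2$ under **LN**.

In all cases let $a_m=\sigma_m^2\vee(\lambda L_mD_m/n)$. For $x,\theta>0$ define
$$\Omega_{m,m'}(x)=\left\{\sup_{u\in S_{m'}}\frac{\nu_n[\tilde\gamma_m(\cdot,s_m)-\tilde\gamma_{m'}(\cdot,u)]}{d^2(s,u)\vee d^2(s,s_m)\vee x^2}>k\right\},$$
$$\Omega_m(\theta)=\bigcup_{m'\in\mathcal M_n}\Omega_{m,m'}(x_{m'}),\qquad x_{m'}^2=\frac\theta n+(a_m\vee a_{m'}).$$

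**Theorem 1 (Barron, Birgé and Massart)** *For all $m\in\mathcal M_n$ and $\theta>0$, we have $\mathbb P[\Omega_m(\theta)]\le p_m(\theta)$ in each of the following situations.*

- *Assumptions **M** and **S** hold, and*
$$p_m(\theta)=2.1\,\Sigma\,e^{-\theta/\lambda}. \tag{2.2}$$

- *Assumption **LBB** holds, $n\ge\Gamma'^2D_{m'}$ for some $\Gamma'>0$ and all $m'$, the quantity $\Sigma=\sum_{m'}e^{-\kappa L_{m'}D_{m'}/\Phi'}+|\mathcal M_n|e^{-\kappa\sqrt n/(\Phi\sqrt2)}$ is finite, and*
$$p_m(\theta)=\Sigma\exp\left[-\kappa\left(\frac{\tau'\Gamma'\sqrt\theta}{\Phi\sqrt2}\wedge\frac{\tau'^2\theta}{\Phi'}\right)\right]. \tag{2.3}$$

- *Assumption **LN** holds, $n\ge\Gamma'^2D_{m'}$ for some $\Gamma'>0$ and all $m'$, and*
$$p_m(\theta)=\exp\left[-\frac{\kappa\tau'\sqrt\theta}{\Phi\sqrt2}\left(\Gamma'\wedge\frac{\sqrt2}{\Phi_2(s)}\right)\right]\sum_{j\ge1}\exp\left[-\frac{\kappa\sqrt{j\vee D_m}}\Phi\left(\Gamma'\wedge\frac1{\Phi_2(s)}\right)\right]. \tag{2.4}$$

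*Let $p=\sup_mp_m$. Suppose in addition that **C** holds and that*
$$\mathrm{pen}(m)\ge k\left(a_m+2k_1D_m/n\right)\quad\text{for all }m. \tag{2.5}$$
*Then for every integer $l\ge1$,*
$$\mathbb E\,d^l(s,\hat s)\le2^{l/2+[(l-2)\vee0]}\inf_m\left\{\mathbb EU_m^l+\left[\frac{\mathrm{pen}(m)}k\right]^{l/2}+\left[\frac{d^2(s,s_m)}2\right]^{l/2}\right\}+Cn^{-l/2}, \tag{2.6}$$
*where $C=2^{(l-2)\vee0}\int_0^\infty p(y^{2/l})\,dy<\infty$. Under **M** or **LBB**, $C$ does not depend on $s$. Under **LN**, $C\le C'[\Phi(\Phi_2(s)\vee1)]^{l+2}$, where $C'$ depends only on $l$, $\tau'$ and $\Gamma'$.*

*If **C′** and (2.5) hold with $k=k'/2$ and $k_1=0$, put $b_m=[4\,\mathrm{pen}(m)+(k'+2k'')d^2(s,s_m)]/k'$. Then*
$$\mathbb P\left[d^2(s,\hat s)>b_m+\frac\theta n\right]\le\mathbb P[\Omega_m(\theta)]\quad\text{and}\quad\mathbb P\left[d^2(s,\hat s)>\inf_mb_m+\frac\theta n\right]\le p(\theta). \tag{2.7}$$

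**Remarks:**

- Under **M**, BBM take $\lambda=5(32A^2+6AB\tau)/(9\tau^2)$, which satisfies (2.1). Their $\sigma_m$ is at least as large as ours. Enlarging $\sigma_m$ only shrinks $\Omega_m(\theta)$ and makes (2.5) more demanding.
- In the linear cases their two unspecified universal constants become $\kappa=1/6$ and $\kappa'=1$. They assume $\theta\ge1$, and (2.3) then gives their (5.19) because $\theta\ge\sqrt\theta$. Their leading factors $4.1$, $4$, $4$ become $2.1$, $1$, $1$.
- Two misprints have been corrected. Their (5.2) has $A^j$ where their proof and applications use $A$. The series in their (5.20) has $\Gamma'^2$ where their computation gives $\Gamma'$. Our (2.4) implies the printed bound when $\Gamma'\le1$, which covers their application, and also when $\Gamma'\Phi_2(s)\ge1$. Otherwise the printed bound can fail, as the Appendix shows.

## 3 Proofs

We bound the probability of $\Omega_{m,m'}(x)$ for one pair of models and then sum over $m'$.

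### 3.1 The metric case

Say that $f$ has *type* $(a,c)$ if $\bar P|f|^p\le\frac{p!}2a^2c^{p-2}$ for all integers $p\ge2$. Consider a family of at most $e^z$ functions of type $(a,c)$. By Bernstein's inequality (Lemma 2 in the Appendix), outside an event of probability at most $e^{-y}$ all of them satisfy
$$\nu_n(f)\le a\sqrt{2(z+y)/n}+c(z+y)/n. \tag{3.1}$$

At distance $\rho$ from $s$, this allows a net of $\exp(n\rho^2/\lambda)$ points. When $\rho$ doubles, the allowed number of points is raised to the fourth power. The net of the larger ball is therefore the finer one, and a point can be approached through the nets of the successive balls which contain it.

**Proposition 1** *Under **M**, if $x\ge\sigma_m\vee\sigma_{m'}$, then $\mathbb P[\Omega_{m,m'}(x)]\le2.1\exp(-nx^2/\lambda)$.*

**Proof:** Write $D,B',r,\mathcal L$ for $D_{m'},B'_{m'},r'_{m'},\mathcal L_{m'}$, and set $g_*=\tilde\gamma_m(\cdot,s_m)$ and $g_u=\tilde\gamma_{m'}(\cdot,u)$. By (2.1), both $A/\sqrt\lambda$ and $AB/\lambda$ are at most $\tau/3$. Under either form of **Lip**, $\mathbb EM^p(W_i)\le p!A^p/2$ for $p\ge2$, and $M(W_i)$ is independent of $X_i$.

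*The nets.* For $j\ge0$ put
$$\rho_j=2^j\,[x\vee d(s,s_m)],\qquad y_j=\frac{n\rho_j^2}\lambda,\qquad h_j=\frac{y_j}D=4^jh_0,\qquad\delta_j=4B'\rho_je^{-h_j}.$$
Since $x\ge\sigma_{m'}$, we have $h_0\ge\mathcal L\ge3\vee\log(5B')$ and $4\rho_j\ge5\delta_j\vee\sqrt{D/n}$. The $\delta_j$ decrease to $0$.

The sets $G_j=\{u\in S_{m'}:d(s,u)<2\rho_j\}$ increase to $S_{m'}$, and we ignore those which are empty. Each $G_j$ lies in the ball of radius $4\rho_j$ around one of its points. Applying **M** to this ball with $\delta=\delta_j$ gives $\pi_j$ and $T_j$ such that
$$|T_j|\le e^{y_j}\qquad\text{and}\qquad d(t,s_m)\le7\rho_j\quad\text{for }t\in T_j.$$

*From $s_m$ to the nets.* We have $E(D_m\vee D)/n\le x^2\le\rho_j^2$. By **Lip**, the functions $g_*-g_t$, $t\in T_j$, therefore have type $(\sqrt{50}A\rho_j,AB)$. By (3.1), outside an event of probability $e^{-y_j}$,
$$\nu_n(g_*-g_t)\le\left(\frac{2\sqrt{50}A}{\sqrt\lambda}+\frac{2AB}\lambda\right)\rho_j^2\le6\tau\rho_j^2\quad\text{for all }t\in T_j. \tag{3.2}$$

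*From the nets to $u$.* We claim that, after removing for each $j$ one more event of probability $e^{-y_j}$,
$$\nu_n(g_{\pi_ju}-g_u)\le2\tau\rho_j^2\quad\text{for all }j\text{ and all }u\in G_j. \tag{3.3}$$

Under $\mathbf M_{1,[\,]}$, we have $\delta_j\le4\rho_j/\vartheta^2\le\rho_j/\vartheta$. Hence $B\delta_j^2\le\rho_j^2$ and $A\delta_j^2\le3\tau\rho_j^2/16$. Since $\Delta\le B$, we may replace $V_t$ by $V_t\wedge B$. The functions $MV_t$, $t\in\pi_j(G_j)$, then have type $(A\rho_j,AB)$, and $\bar P(MV_t)\le A\delta_j^2$. Apply (3.1) to them. For $t=\pi_ju$, the bound $|g_t-g_u|\le MV_t$ gives
$$\nu_n(g_t-g_u)\le\nu_n(MV_t)+2\bar P(MV_t)\le\left(\tfrac43+\tfrac38\right)\tau\rho_j^2,$$
which proves (3.3).

Under $\mathbf M_{2,\infty}$, let $Q=1+r\sqrt{D/n}$, so that $12B'Q\le e^{2h_j/5}$. The maximum of $h^{5/2}e^{-3h/5}$ over $h>0$ is $(25/(6e))^{5/2}<3$. Therefore
$$\delta_j\le\frac{\rho_j}{Qh_j^{5/2}},\qquad\text{while}\qquad1+r\sqrt{y_j/n}\le Q\sqrt{h_j}.$$
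Consider the functions $f=g_{\pi_ju}-g_{\pi_{j+1}u}$, $u\in G_j$. There are at most $|T_j||T_{j+1}|\le e^{5y_j}$ of them. Passing through $u$ gives $d(\pi_ju,\pi_{j+1}u)\le2\delta_j$ and $|f|\le2r\delta_jM$. Thus
$$|f|^p\le M^p\,(2r\delta_j)^{p-2}\,\Delta^2_{m',m'}(\cdot,\pi_ju,\pi_{j+1}u),$$
and $f$ has type $(2A\delta_j,2Ar\delta_j)$. By (3.1), outside an event of probability $e^{-y_j}$ all these functions satisfy
$$\nu_n(f)\le12A\delta_j\sqrt{\frac{y_j}n}\left(1+r\sqrt{\frac{y_j}n}\right)\le\frac{12A}{\sqrt\lambda}\,\frac{\rho_j^2}{h_j^2}\le4^{-j}\tau\rho_0^2.$$
Add these inequalities over the levels $j,j+1,\dots$. The sum telescopes, and $\nu_n(g_{\pi_iu}-g_u)\to0$ as $i\to\infty$ because $|g_{\pi_iu}-g_u|\le r\delta_iM$. This proves (3.3).

*Conclusion.* Given $u\in S_{m'}$, take the least $j$ with $u\in G_j$. Then $\rho_j\le d(s,u)\vee\rho_0$, and (3.2) and (3.3) give
$$\nu_n(g_*-g_u)\le8\tau\rho_j^2\le k\,[d^2(s,u)\vee d^2(s,s_m)\vee x^2].$$
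The events removed have total probability at most $2\sum_{j\ge0}e^{-4^jy_0}$. This is at most $2.1e^{-y_0}$ since $y_0\ge3$, and $y_0\ge nx^2/\lambda$. $\square$

### 3.2 The linear case

**Lemma 1** *Let $\xi_1,\dots,\xi_n$ be independent centered vectors in a Euclidean space. Assume that $\|\xi_i\|\le c$ and $\mathbb E\langle h,\xi_i\rangle^2\le v\|h\|^2$ for all $h$ and $i$. If $R\ge c\sqrt{2n}$, then*
$$\mathbb P\left[\Big\|\sum_{i=1}^n\xi_i\Big\|>R\right]\le\exp\left[-\left(\frac{R^2}{64nv}\wedge\frac R{8c}\right)\right].$$

**Proof:** Let $Y_i=\xi_1+\dots+\xi_i$ and $Y_0=0$. Let $N$ be the first index with $\|Y_N\|>R$, or $N=\infty$ if there is none. Put $\eta_i=\langle Y_{i-1},\xi_i\rangle\mathbf 1_{N\ge i}$. If $N\le n$, then
$$R^2<\|Y_N\|^2=\sum_{i\le N}\|\xi_i\|^2+2\sum_{i\le n}\eta_i\le\frac{R^2}2+2\sum_{i\le n}\eta_i,$$
so $\sum_i\eta_i>R^2/4$.

Given $\xi_1,\dots,\xi_{i-1}$, the variable $\eta_i$ is centered, is bounded by $Rc$ and has variance at most $R^2v$. Let $\beta=(8nv)^{-1}\wedge(Rc)^{-1}$. Since $e^t\le1+t+t^2$ for $|t|\le1$, successive conditioning gives
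$$\mathbb E\exp\Big(\beta\sum_i\eta_i\Big)\le\exp(n\beta^2R^2v)\le\exp(\beta R^2/8).$$
By Markov's inequality, $\mathbb P[N\le n]\le\exp(-\beta R^2/8)$. $\square$

**Proposition 2** *Let $D=D_m\vee D_{m'}$. Put $v=\Phi'$ under **LBB** and $v=\Phi\,\Phi_2(s)\sqrt D$ under **LN**. If $x\ge\sigma_m\vee\sigma_{m'}$, then*
$$\mathbb P[\Omega_{m,m'}(x)]\le\exp\left[-\kappa\left(\frac{n\tau'^2x^2}v\wedge\frac{n\tau'x}{\Phi\sqrt D}\right)\right].$$

**Proof:** Every $h$ in $H=\bar S_m+\bar S_{m'}$ satisfies
$$\|h\|_\infty\le\Phi\sqrt{2D}\,\|h\|\qquad\text{and}\qquad\mathbb Eh^2(Z_1)\le v\|h\|^2.$$
Under **LBB** this follows from the Cauchy–Schwarz inequality and the bound on $\Phi_\infty(s)$. Under **LN**, $H$ is the larger of the two spaces, so $\|h\|_\infty\le\Phi\sqrt D\|h\|$, and we use $\mathbb Eh^2\le\|h\|_\infty\mathbb E|h|$.

Let $K_z\in H$ represent evaluation at $z$, that is, $h(z)=\langle h,K_z\rangle$. Then $\|K_z\|\le\Phi\sqrt{2D}$, and the vectors $\xi_i=K_{Z_i}-\mathbb EK_{Z_i}$ satisfy the assumptions of Lemma 1 with $c=2\Phi\sqrt{2D}$. For $u\in S_{m'}$ and $\rho=d(s,u)\vee d(s,s_m)\vee x$,
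$$\nu_n[\tilde\gamma_m(\cdot,s_m)-\tilde\gamma_{m'}(\cdot,u)]=\frac\Gamma n\Big\langle u-s_m,\sum_i\xi_i\Big\rangle\le\frac{2\Gamma\rho}n\Big\|\sum_i\xi_i\Big\|.$$
On $\Omega_{m,m'}(x)$ we therefore have $\|\sum_i\xi_i\|>R$, where $R=4n\tau'x$. The condition on $x$ says exactly that $R\ge c\sqrt{2n}$. Lemma 1 gives the result, since $4\sqrt2\le6$. $\square$

### 3.3 Proof of Theorem 1

*Summing over the models.* We always have $x_{m'}\ge\sigma_m\vee\sigma_{m'}$ and
$$nx_{m'}^2\ge\theta+\lambda(L_mD_m\vee L_{m'}D_{m'}).$$
Summing Proposition 1 over $m'$ gives (2.2).

In the linear cases, let $D=D_m\vee D_{m'}$. From $nx_{m'}^2\ge\theta+\lambda D$ and $n\ge\Gamma'^2D$ we get
$$\frac{n\tau'x_{m'}}{\Phi\sqrt D}\ge\frac{\tau'\Gamma'\sqrt\theta}{\Phi\sqrt2}+\frac{\tau'\sqrt{\lambda n}}{\Phi\sqrt2}. \tag{3.4}$$
We bound the other term of Proposition 2 in the same form and use $(a+b)\wedge(a'+b')\ge(a\wedge a')+(b\wedge b')$.

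Under **LBB**, the last term of (3.4) is $\sqrt n/(\Phi\sqrt2)$, and
$$\frac{n\tau'^2x_{m'}^2}v\ge\frac{\tau'^2\theta}{\Phi'}+\frac{L_{m'}D_{m'}}{\Phi'}.$$
Summing over $m'$ gives (2.3).

Under **LN**, replace all the weights by $1$, which enlarges $\Omega_m(\theta)$. Indices of equal dimension have the same sieve, so they now define the same event, and it suffices to keep one for each dimension $j\ge1$. The last term of (3.4) is $\sqrt n/\Phi\ge\Gamma'\sqrt D/\Phi$, and
$$\frac{n\tau'^2x_{m'}^2}v\ge\frac{\tau'^2\theta+2D}{\Phi\,\Phi_2(s)\sqrt D}\ge\frac{\tau'\sqrt\theta}{\Phi\,\Phi_2(s)}+\frac{\sqrt D}{\Phi\,\Phi_2(s)}.$$
Summing over $j$, with $D=j\vee D_m$, gives (2.4).

*The risk bound.* Fix $m$ and apply **C** with $(m',t)=(\hat m,\hat s)$. Outside $\Omega_m(\theta)$,
$$2\left(d^2(s,\hat s)-U_m^2-k_1\frac{D_{\hat m}}n\right)+\frac{\mathrm{pen}(\hat m)-\mathrm{pen}(m)}k\le d^2(s,\hat s)+d^2(s,s_m)+a_m+a_{\hat m}+\frac\theta n.$$
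By (2.5), this implies
$$d^2(s,\hat s)\le2U_m^2+\frac{2\,\mathrm{pen}(m)}k+d^2(s,s_m)+\frac\theta n. \tag{3.5}$$
Let $V$ be the positive part of $d^2(s,\hat s)-2U_m^2-2\,\mathrm{pen}(m)/k-d^2(s,s_m)$. Then $\mathbb P[nV>\theta]\le p(\theta)$ for all $\theta>0$, and hence
$$\mathbb E(nV)^{l/2}\le\int_0^\infty p(y^{2/l})\,dy.$$
Now (2.6) follows from $(t_1+\dots+t_4)^{l/2}\le2^{(l-2)\vee0}\sum_it_i^{l/2}$ for $t_i\ge0$.

The assertions about $C$ under **M** and **LBB** are immediate from (2.2) and (2.3). Under **LN**, put $\alpha=\kappa(\Gamma'\wedge1)/[\Phi(\Phi_2(s)\vee1)]$. Comparing the series in (2.4) with an integral gives $p(\theta)\le2\alpha^{-2}\exp(-\alpha\tau'\sqrt{\theta/2})$. Therefore
$$\int_0^\infty p(y^{2/l})\,dy\le2\,l!\,(\sqrt2/\tau')^l\,\alpha^{-l-2},$$
which is the stated form of $C$.

*The deviation bound.* Under **C′** the terms $\psi_1$ and $\psi_2$ cancel, and
$$\nu_n[\tilde\gamma_m(\cdot,s_m)-\tilde\gamma_{m'}(\cdot,t)]\ge\gamma_n(s_m)-\gamma_n(t)+k'd^2(s,t)-k''d^2(s,s_m).$$
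So **C** holds with $k=k'/2$, $k_1=0$ and $U_m^2=(k''/k')d^2(s,s_m)$. The right-hand side of (3.5) is then $b_m+\theta/n$, which proves the first part of (2.7). The second follows by monotone convergence along a sequence of indices for which $b_m$ decreases to its infimum. $\square$

## 4 Appendix

The following form of Bernstein's inequality and its proof are classical [see Birgé and Massart (1998)]. A union bound turns it into (3.1).

**Lemma 2** *If $f$ has type $(a,c)$ with $a>0$, then for all $y>0$,*
$$\mathbb P\left[\nu_n(f)>a\sqrt{2y/n}+cy/n\right]\le e^{-y}.$$

**Proof:** Let $\beta>0$ with $\beta c<1$. Independence and $\log t\le t-1$ give
$$\log\mathbb Ee^{n\beta\nu_n(f)}\le n\bar P\left(e^{\beta f}-1-\beta f\right)\le\frac{na^2\beta^2}{2(1-\beta c)}.$$
By Markov's inequality, with probability at least $1-e^{-y}$,
$$\nu_n(f)\le\frac{a^2}{2(1/\beta-c)}+\frac y{n\beta}.$$
Take $1/\beta=c+a\sqrt{n/(2y)}$. $\square$

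**The exponent in (5.20) of BBM.** We show that $\Gamma'$ cannot be replaced by $\Gamma'^2$ in the series of (2.4), whatever the universal constants.

Let $\mu$ be uniform on $\{0,1\}$ and $\varphi=\sqrt2\,\mathbf 1_{\{1\}}$. Take the single model $S_m=\mathcal S_n=\mathbb R\varphi$ with $L_m=1$. Let $\mathbb P[Z_i=1]=1/n$, $s=s_m=(\sqrt2/n)\varphi$, $\Gamma=2$ and $k=1/2$. Then **LN** holds with $\Phi=\sqrt2$ and $\Phi_2(s)=\sqrt2/n$, and we may take $\Gamma'=\sqrt n$. With $\Gamma'^2$ in the series, the bound for $\mathbb P[\Omega_m(1)]$ would be $O(e^{-\kappa n/2})$.

On the other hand, for $\theta=1$ we have $x_m=c/\sqrt n$ with $c$ a numerical constant. Taking $u=s+x_m\varphi$ shows that $\Omega_m(1)$ occurs as soon as $\nu_n(\varphi)>x_m/4$. For large $n$ this happens whenever the first $\lceil c\sqrt n\,\rceil+1$ observations equal $1$. Hence $\mathbb P[\Omega_m(1)]\ge\exp[-O(\sqrt n\log n)]$, which exceeds the printed bound for large $n$.
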